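# Robust Mean Field Social Control with Multiplicative Noise: A Sharp $1/\log^2 N$ Law under a Hard Disturbance Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the optimal attenuation level $\gamma_N$ of $N$ linear agents with multiplicative noise approaches its mean field value $\gamma_*$, when the average disturbance power per agent is at most one at every instant. The social cost is assumed positive definite with a nonpositive coupling term. The indefinite stochastic algebraic Riccati equation is assumed to have, at $\gamma_*$, a positive definite solution with an irreducible and marginally stable closed loop. We show that this holds for almost all stabilizable single-input agents with control-dependent noise. Under these assumptions we prove
$$\gamma_N^{-2}=\gamma_*^{-2}+\frac{\Lambda+o(1)}{\log^2N},$$
where $\Lambda$ is explicit and generically positive. A decentralized nonlinear feedback attains this constant, and no centralized controller improves it. When $\Lambda>0$, all asymptotically worst disturbances distribute their power over amplitude scales according to one universal law. The same expansion gives the almost sure stability margin against unmodeled interactions among the agents, for controllers of bounded gain. This yields a converse small gain theorem for large stochastic populations.

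**Index Terms.** Robust mean field social control, indefinite SARE, multiplicative noise, convergence rate, small gain theorem.

## I. Introduction

Mean field theory [1], [2] replaces a large population by a limit model of fixed dimension. In mean field social control, this model is used to design strategies for a common objective [3]. The estimates that justify the replacement are typically powers of the population size $N$. Algebraic rates are known well beyond the linear quadratic setting [4], and optimal rates have been studied recently [5].

Robust formulations add an adversarial disturbance. A hard constraint on a common disturbance was considered for mean field games in [6]. For social control, Wang, Huang and Zhang [7] treated additive noise, and Liang, Wang and Zhang [8] treated multiplicative noise. The latter case leads to an indefinite stochastic algebraic Riccati equation (SARE). Xu, Chen, Wang, Wu and Shen [9], whose model we adopt, solve it by a dual-loop iteration that can be run from data. These works on social control fix the disturbance penalty in advance. For a single Itô system, the smallest attainable attenuation level is the subject of stochastic $H_\infty$ theory, and its reciprocal is a guaranteed stability margin [10], [11].

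### A. Motivation and contributions

Two questions underlie robust mean field design. What is the best attenuation that $N$ agents can guarantee? How much unmodeled interaction can they withstand? The SARE suggests the answers $\gamma_*$ and $1/\gamma_*$, where $\gamma_*$ is its solvability threshold. However, the criterion in [9] measures the disturbance only in expectation. Multiplicative noise can concentrate expected energy on events so rare that none of the $N$ agents experiences them. We therefore bound the disturbance that the population actually receives.

Three difficulties arise. 1) The state is a vector, and the noise may be degenerate. We construct approximate correctors from an entropy identity, with no ellipticity assumption. 2) The control team may use any nonlinear centralized strategy. We bound all such strategies at once by an adjoint process. 3) The two resulting constants must agree. This follows from expanding the Riccati operator both in its unknown and in the inverse of that unknown.

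Our contributions hold under Assumptions 1 and 2 below, which require a definite cost with nonpositive coupling and an irreducible critical Riccati solution.

(i) Theorem 1 gives the sharp finite-population correction under a hard power budget. Generically, convergence is slower than every power of $N$. With a budget in expectation, the error is only $O(1/N)$ (Proposition 2).

(ii) Theorem 2 identifies the amplitude profile of all asymptotically worst disturbances when $\Lambda>0$. Half of their power falls on at most $\sqrt N$ agents at a time.

(iii) Theorem 3 gives the sharp almost sure stability margin for controllers of bounded gain. In particular, the small gain condition becomes necessary as $N\to\infty$.

Corrections of the form $\pi^2/\log^2N$ were discovered by Brunet and Derrida [12] for the speed of fronts, and proved for particle and noisy reaction-diffusion models in [13], [14]. The picture of a sine profile on an interval of logarithmic length comes from that work. We also use the ideas of perturbed test functions [15], stochastic convex duality [16], and minimal Fisher information on an interval [17]. To our knowledge, no such law was known for an $H_\infty$ level.

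### B. Organization and notations

Section II formulates the problem. Section III proves the main theorem. Section IV describes the worst disturbances, and Section V treats unmodeled interactions. Section VI gives an example and Section VII concludes.

We write $|x|_M^2=x^\top Mx$ for any $M$ in the space $\mathbb S^n$ of symmetric matrices. For families of $N$ vectors,
$$x_{(N)}=\tfrac1N\sum_ix_i,\qquad\langle x,y\rangle_N=\tfrac1N\sum_ix_i^\top y_i,\qquad\|x\|_N^2=\langle x,x\rangle_N .$$
Throughout, $\epsilon=1/\log N$. The positive constants $c,c'$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the data and on auxiliary parameters already fixed, but not on $N$ or on time horizons.

## II. Problem formulation

The agents obey
$$\mathrm dx_i=(Ax_i+Bu_i+Gv_i)\,\mathrm dt+(Cx_i+Du_i)\,\mathrm dw_i,\qquad1\le i\le N,\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^{m_1}$ and $v_i\in\mathbb R^{m_2}$. The $w_i$ are independent scalar Brownian motions of a filtration $(\mathcal F_t)$. The initial states are $\mathcal F_0$-measurable and square integrable. The running social cost per agent is
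$$\ell=\frac1N\sum_i\left(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2\right)=\frac1N\sum_i\left(|x_i|_Q^2+|u_i|_R^2\right)-|x_{(N)}|^2_{Q_\Gamma},\tag{2}$$
where $Q_\Gamma=\Gamma^\top Q+Q\Gamma-\Gamma^\top Q\Gamma$.

**Assumption 1.** $G\neq0$, $R>0$, and $0\le Q_\Gamma<Q$.

The last condition holds if $Q>0$ and $\Gamma=aI$ with $a\in[0,2]\setminus\{1\}$, as in the example of [9]. Assumption 1 makes $\ell$ comparable to $\|x\|_N^2+\|u\|_N^2$, uniformly in $N$.

Let $\mathcal U_N$ be the set of progressively measurable controls with $\mathbb E\int_0^t\|u\|_N^2<\infty$ for all $t$. Let $\mathcal V_N$ be the set of progressively measurable disturbances with $\|v(t)\|_N\le1$ for all $t$. Both teams may observe all the noises. Denote by $\underline J(u,v)$ and $\overline J(u,v)$ the lower and upper limits of $t^{-1}\mathbb E\int_0^t\ell$ as $t\to\infty$.

**Definition 1.** The lower and upper attenuation levels are given by
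$$\underline\gamma_N^2=\sup_{v\in\mathcal V_N}\inf_{u\in\mathcal U_N}\underline J(u,v),\qquad\overline\gamma_N^2=\inf_k\sup_{v\in\mathcal V_N}\overline J(k,v),\tag{3}$$
where $k$ ranges over globally Lipschitz decentralized feedbacks $u_i=k(x_i)$.

In the first problem, a centralized controller is chosen after the disturbance process is announced. In the second, each agent commits to a function of its own current state. Thus $\underline\gamma_N\le\overline\gamma_N$, and all intermediate information structures have values between these two.

With $\theta=\gamma^{-2}$, the SARE of [8], [9] is
$$\mathscr R_\theta(P):=A^\top P+PA+C^\top PC+Q+\theta PGG^\top P-K^\top\Upsilon K=0,\tag{4}$$
where $\Upsilon=R+D^\top PD$ and $K=\Upsilon^{-1}(B^\top P+D^\top PC)$. A solution determines the closed loop
$$A_*=A-BK+\theta GG^\top P,\qquad C_*=C-DK,\qquad\mathscr L(Z)=A_*^\top Z+ZA_*+C_*^\top ZC_*.\tag{5}$$
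It is *stabilizing* if the spectral abscissa of $\mathscr L$ on $\mathbb S^n$ is negative.

**Assumption 2.** For some $\theta_*=\gamma_*^{-2}>0$, Eq. (4) has a solution $P>0$ such that $\mathscr L$ has spectral abscissa zero and $A_*,C_*$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

The next result, proved in Appendix C, shows when this is the typical way for the SARE to lose solvability.

**Proposition 1.** Fix $B$, $D$, $G\ne0$ and $R>0$. Consider the triples $(A,C,Q)$ with $Q>0$ for which the undisturbed agent is mean square stabilizable. Let $\theta_*$ be the supremum of those $\theta\ge0$ for which (4) has a stabilizing solution $P\ge0$. Outside a Lebesgue null set of triples, the following statements hold.

1. If these solutions stay bounded along a sequence $\theta\to\theta_*$, then Assumption 2 holds and $\operatorname{Tr}C_*\neq0$.
2. They do stay bounded if $m_1=1$ and $D\ne0$, and also if $B=D=0$.

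Assumptions 1 and 2 are in force from now on, except in Appendix C. The symbols in (4) and (5) refer to the critical solution.

## III. The attenuation level of a finite population

### A. Useful concepts and results

**Lemma 1.** Up to scalar factors, there are unique $X,Y>0$ with $\mathscr L^*(X)=0$ and $\mathscr L(Y)=0$. Normalize them by $\operatorname{Tr}(XY)=1$. For every $M\in\mathbb S^n$ there is $Z[M]\in\mathbb S^n$ such that
$$M+\mathscr L(Z[M])=\operatorname{Tr}(XM)\,Y.\tag{6}$$

*Proof.* Let $\mathrm d\Phi=A_*\Phi\,\mathrm dt+C_*\Phi\,\mathrm dw$ with $\Phi_0=I$. The semigroup $e^{t\mathscr L}Z=\mathbb E[\Phi_t^\top Z\Phi_t]$ and its adjoint preserve the positive semidefinite cone. For such a semigroup, the spectral abscissa is an eigenvalue with an eigenvector in the cone [11, Ch. 3]. This gives nonzero $X,Y\ge0$.

If $Yx=0$, then $x^\top\mathscr L(Y)x=0$ gives $YC_*x=0$, and then $\mathscr L(Y)x=0$ gives $YA_*x=0$. Irreducibility forces $Y>0$. The transposed argument gives $X>0$.

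If $\mathscr L(Z)=0$, some $Z-\lambda Y$ is positive semidefinite and singular, hence zero by the same argument. Both kernels therefore have dimension one. The range of $\mathscr L$ is the orthogonal complement of $X$, which proves (6). $\square$

Define
$$\begin{gathered}K_1=\Upsilon^{-1}(B^\top Y+D^\top YC_*),\qquad\mathcal B=\theta_*YGG^\top Y-K_1^\top\Upsilon K_1,\\ \alpha=\operatorname{Tr}(XPGG^\top P),\qquad\beta=\operatorname{Tr}(X\mathcal B).\end{gathered}\tag{7}$$
The normalized energy $m_t=\operatorname{Tr}(Y\Phi_tX\Phi_t^\top)$ is a positive martingale of mean one. Its entropy rate is
$$h=\lim_{t\to\infty}t^{-1}\mathbb E[m_t\log m_t].\tag{8}$$
Neither $h$ nor $\alpha\beta$ depends on the scaling of $Y$.

**Theorem 1.** Under Assumptions 1 and 2, the limit (8) exists and $\alpha,\beta>0$. Both $\gamma_N=\underline\gamma_N$ and $\gamma_N=\overline\gamma_N$ satisfy
$$\gamma_N^{-2}=\gamma_*^{-2}+\frac{\Lambda+o(1)}{\log^2N},\qquad\Lambda=\frac{\pi^2h^2}{\alpha\beta}.\tag{9}$$
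Moreover, $\Lambda=0$ if and only if $YC_*+C_*^\top Y=0$.

**Remark 1.** The exceptional condition implies $\operatorname{Tr}C_*=0$, so $\Lambda>0$ in the cases covered by Proposition 1. Also, any solution $P\ge0$ of (4) at level $\gamma$ gives $\overline\gamma_N\le\gamma$ by completion of squares. Hence (9) shows that $\gamma_*$ is the smallest level at which such a solution exists.

For the proofs, we change coordinates by $x\mapsto Y^{1/2}x$. **Thus $Y=I$ and $\operatorname{Tr}X=1$.** Put $f(x)=|x|^2\log|x|^2$ and
$$\begin{aligned}\mathscr AW&=\nabla W^\top A_*x+\tfrac12|C_*x|^2_{\nabla^2W},\\ \mathscr H_V(x,u,v)&=\nabla V^\top(Ax+Bu+Gv)+\tfrac12|Cx+Du|^2_{\nabla^2V}+|x|_Q^2+|u|_R^2.\end{aligned}$$
For $V=|x|_P^2+W$, $u=-Kx+\tilde u$ and $v=\theta_*G^\top Px+\tilde v$, completing squares in (4) gives
$$\begin{aligned}\mathscr H_V-\frac{|v|^2}{\theta_*}={}&|\tilde u|_\Upsilon^2-\frac{|\tilde v|^2}{\theta_*}+\mathscr AW+\nabla W^\top(B\tilde u+G\tilde v)\\&+\tilde u^\top D^\top\nabla^2W\,C_*x+\tfrac12|D\tilde u|^2_{\nabla^2W}.\end{aligned}\tag{10}$$

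The next two lemmas are proved in Appendices A and B.

**Lemma 2.** The limit (8) exists, and $0\le ht-\mathbb E[m_t\log m_t]\le\log n$ for all $t>0$. It vanishes if and only if $C_*+C_*^\top=0$. For each $\eta>0$ there is $g\in C^2(\mathbb R^n\setminus\{0\})$, positively homogeneous of degree two, such that
$$\big|\mathscr A(f+g)(x)-h|x|^2\big|\le\eta|x|^2\qquad(x\ne0).$$

Define the quadratic forms
$$\begin{aligned}\mathcal E(p,q,r)&=|r|^2_{Q^{-1}}+|B^\top p+D^\top q|^2_{R^{-1}},\\ \mathcal C(a,\hat a)&=|Pa+C^\top P\hat a|^2_{Q^{-1}}+|\hat a|_P^2+|D^\top P\hat a|^2_{R^{-1}}.\end{aligned}$$

**Lemma 3.** For $\xi,a,\hat a\in\mathbb R^n$, set
$$p=P\xi,\qquad q=P(C_*\xi+\hat a),\qquad r=Q\xi-Pa-C^\top P\hat a.\tag{11}$$
Then
$$A^\top p+C^\top q+r=-P(A_*\xi+a),\tag{12}$$
$$\mathcal E(p,q,r)-\theta_*|G^\top p|^2=\mathcal C(a,\hat a)-\left[2\xi^\top P(A_*\xi+a)+|C_*\xi+\hat a|_P^2\right].\tag{13}$$
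Furthermore, there are matrices $A_1,C_1$ and $M_1>0$ such that
$$\mathcal C(A_1\xi,C_1\xi)=\xi^\top(A_1+C_*^\top C_1)\xi=|\xi|^2_{M_1},\qquad\operatorname{Tr}(XM_1)=\beta.\tag{14}$$

Since $\alpha>0$ follows from $G\neq0$, only (9) remains to be proved.

### B. Construction of the decentralized strategy

For $\phi\in C_c^\infty(\mathbb R)$, consider the globally Lipschitz feedback
$$k(x)=-\left[K+\epsilon\,\phi\big(\epsilon\log|x|_Y^2\big)K_1\right]x,\qquad k(0)=0.\tag{15}$$
It satisfies a dissipation inequality in which the weight of the disturbance depends on its amplitude.

**Lemma 4.** Fix $\phi$ and $\sigma>0$, and put $\mu=-(h\phi'+\beta\phi^2+2\sigma)/\alpha$. For large $N$ there is $V\in C^2(\mathbb R^n)$ with $\frac12|x|_P^2\le V\le2|x|_P^2$ such that, for all $x$ and $v$,
$$\mathscr H_V(x,k(x),v)\le\frac{|v|^2}{\theta_*+\epsilon^2\mu(\epsilon\log|v|^2)}-\sigma\epsilon^2|x|^2.\tag{16}$$
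The fraction is read as zero at $v=0$.

*Proof.* Take $g$ from Lemma 2 with $\eta\sup|\phi'|\le\sigma/2$. Put $Z_1=Z[\mathcal B]$, $Z_2=Z[PGG^\top P]$ and $s=\epsilon\log|x|^2$. Define $V=|x|_P^2+W$ by
$$W=\epsilon\phi(s)|x|^2+\epsilon^2\left(\phi'(s)g(x)+\phi(s)^2|x|^2_{Z_1}+\mu(s)|x|^2_{Z_2}\right).$$
Near the origin $V$ is a quadratic form, so $V\in C^2$. The bounds on $V$ follow from $W=O(\epsilon|x|^2)$. Since $\nabla s=O(\epsilon/|x|)$ and $\nabla^2s=O(\epsilon/|x|^2)$, we have, uniformly in $x$,
$$\nabla W=2\epsilon\phi x+O(\epsilon^2|x|),\qquad\nabla^2W=2\epsilon\phi I+O(\epsilon^2).$$

Because $\mathscr L(I)=0$, every function of $|x|^2$ satisfies $\mathscr A[F(|x|^2)]=2(x^\top C_*x)^2F''(|x|^2)$. Hence $\mathscr A[\epsilon\phi(s)|x|^2]=(\epsilon^2\phi'+\epsilon^3\phi'')\mathscr Af$, and
$$\mathscr AW=\epsilon^2\left(\phi'\mathscr A(f+g)+\phi^2|x|^2_{\mathscr L(Z_1)}+\mu|x|^2_{\mathscr L(Z_2)}\right)+O(\epsilon^3|x|^2).$$

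In (10), put $\tilde u=-\epsilon\phi K_1x$ and maximize over $\tilde v$. Up to $O(\epsilon^3|x|^2)$, the terms containing $\tilde u$ give $-\epsilon^2\phi^2|K_1x|_\Upsilon^2$, and those containing $\tilde v$ give $\epsilon^2\phi^2\theta_*|G^\top x|^2$. Their sum is $\epsilon^2\phi^2|x|^2_{\mathcal B}$.

Next, $\max_v(\nabla V^\top Gv-|v|^2/\theta)=\theta|G^\top\nabla V|^2/4$. Replacing the denominator $\theta_*$ by $\theta_*+\epsilon^2\mu(s)$ therefore adds $\epsilon^2\mu|G^\top Px|^2+O(\epsilon^3|x|^2)$ to the maximum. By (6), for all $v$,
$$\begin{aligned}\mathscr H_V-\frac{|v|^2}{\theta_*+\epsilon^2\mu(s)}&\le\epsilon^2\left(h\phi'+\beta\phi^2+\alpha\mu+\tfrac\sigma2+O(\epsilon)\right)|x|^2\\&=\epsilon^2\left(-\tfrac{3\sigma}2+O(\epsilon)\right)|x|^2.\end{aligned}$$

It remains to replace $s$ by $\epsilon\log|v|^2$. Since $\mathscr H_V\le c|x|^2+c|x||v|$, inequality (16) is immediate when $|v|\ge c_0|x|$ for a large constant $c_0$. For $0<|v|<c_0|x|$, the Lipschitz continuity of $\mu$ bounds the effect of the replacement by
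$$c\epsilon^3|v|^2\left|\log(|v|^2/|x|^2)\right|\le c\epsilon^3|x|^2.$$
This proves (16). $\square$

*Proof of the upper bound in Theorem 1.* Fix $\Lambda'<\Lambda$. Choose $\omega\in(0,\pi)$ and $\sigma,\delta>0$ such that
$$h^2\omega^2/\beta-2\sigma\ge\alpha\Lambda',\qquad\omega(1+2\delta)<\pi .$$
Take $\phi\in C_c^\infty(\mathbb R)$ with
$$\phi(s)=-\frac{h\omega}\beta\tan\!\big(\omega(s-\tfrac12)\big)\qquad\text{on }[-\delta,1+\delta].$$
On this interval $h\phi'+\beta\phi^2=-h^2\omega^2/\beta$, so $\mu\ge\Lambda'$. If $|v|^2<N^{-\delta}$, the fraction in (16) is $O(N^{-\delta})$. Hence, whenever $|v|^2\le N^{1+\delta}$,
$$\mathscr H_V(x,k(x),v)\le\frac{|v|^2}{\theta_*+\Lambda'\epsilon^2}-\sigma\epsilon^2|x|^2+cN^{-\delta}.\tag{17}$$

Every $v\in\mathcal V_N$ has $|v_i|^2\le N$. Apply Itô's formula to $V(x_i)$, localize, and average over $i$. Since $V\ge0$ and $Q_\Gamma\ge0$,
$$\overline\gamma_N^2\le(\theta_*+\Lambda'\epsilon^2)^{-1}+cN^{-\delta}.$$
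Here $N^{-\delta}=o(\epsilon^2)$ and $\Lambda'<\Lambda$ is arbitrary. $\square$

### C. Construction of the worst-case disturbance

The disturbance will act on each agent in pulses of length $T$. Starting and stopping a pulse causes a loss of order $T^{-2}$. On the other hand, its energy averages out over the population as long as $e^{hT}$ is a small enough power of $N$. This leads to the choice $T\approx\log N/h$.

**Lemma 5.** Fix $\eta>0$. There is $\kappa\in(0,1]$ with the following property. For all large $T$, there is a process $\zeta=(p,q,r)$ on $[0,T]$, adapted to one Brownian motion $w$, with $\mathbb E\sup_t|\zeta|^2<\infty$ and
$$\mathrm dp=-(A^\top p+C^\top q+r)\,\mathrm dt+q\,\mathrm dw,\qquad p(0)=p(T)=0,\tag{18}$$
such that:

1. The numbers $\bar b_1^2=T^{-1}\mathbb E\int_0^T|G^\top p|^2$ and $\bar b_2^2=T^{-1}\mathbb E\int_0^T\mathcal E(\zeta)$ satisfy
$$\bar b_1^2=\frac\alpha2+O(T^{-1}),\qquad\theta_*\le\frac{\bar b_2^2}{\bar b_1^2}\le\theta_*+\frac{\pi^2+\eta}{\alpha\beta T^2}.$$
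2. The functions $\mathbb E\zeta$ and $\mathbb E[\zeta\zeta^\top]$ are bounded by $c$ and have total variation at most $cT$.
3. $\mathbb E|\zeta(t)|^{2+2\kappa}\le ce^{\kappa(h+\eta)T}$ on $[0,T]$.

*Proof.* For a small $\delta>0$, define on $[0,1]$
$$\psi(s)=\max(\sin\pi s,\sin\pi\delta),\qquad\chi(s)=\frac{\sin\pi s}{\psi(s)},\qquad\varphi=\frac{\psi'}{\beta\psi}.$$
Below, these functions are evaluated at $s=t/T$. Starting from a deterministic vector of length $\psi(0)$, solve
$$\mathrm d\hat\xi=\left(A_*+\frac\varphi TA_1\right)\hat\xi\,\mathrm dt+\left(C_*+\frac\varphi TC_1\right)\hat\xi\,\mathrm dw.$$
Then $\xi=\chi\hat\xi$ vanishes at both ends and satisfies $\mathrm d\xi=(A_*\xi+a)\mathrm dt+(C_*\xi+\hat a)\mathrm dw$, with
$$a=T^{-1}(\chi\varphi A_1+\chi'I)\hat\xi,\qquad\hat a=T^{-1}\chi\varphi C_1\hat\xi.$$
Define $\zeta$ by (11). Then (12) gives (18). The bracket in (13) is the drift of $|\xi|_P^2$, so
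$$\bar b_2^2-\theta_*\bar b_1^2=T^{-1}\mathbb E\int_0^T\mathcal C(a,\hat a)\,\mathrm dt.\tag{19}$$

Let $\Sigma=\mathbb E[\hat\xi\hat\xi^\top]$. By (14),
$$\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}\Sigma=\frac{2\varphi}T\operatorname{Tr}(M_1\Sigma)+O(T^{-2})\operatorname{Tr}\Sigma.$$
Thus $\Sigma$ is bounded, and $\dot\Sigma=\mathscr L^*(\Sigma)+O(T^{-1})$. The first two moments of $\zeta$ are therefore bounded and uniformly Lipschitz apart from two jumps. This proves property 2.

For any fixed $M\in\mathbb S^n$, Eq. (6) gives
$$\operatorname{Tr}(M\Sigma)=\operatorname{Tr}(XM)\operatorname{Tr}\Sigma-\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}(Z[M]\Sigma)+O(T^{-1}).$$
Integration by parts yields an averaging rule. In an integral with respect to $s$ against a fixed piecewise $C^1$ function, we may replace $\operatorname{Tr}(M\Sigma)$ by $\operatorname{Tr}(XM)\operatorname{Tr}\Sigma$, with error $O(T^{-1})$ uniformly in the endpoints.

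Taking $M=M_1$ and using Gronwall's inequality, we get $\operatorname{Tr}\Sigma(sT)=\psi(s)^2+O(T^{-1})$. Taking $M=PGG^\top P$ then gives $\bar b_1^2=\alpha\int_0^1\sin^2\pi s\,\mathrm ds+O(T^{-1})$.

On $[\delta,1-\delta]$ we have $\chi=1$ and $\mathcal C(a,\hat a)=T^{-2}\varphi^2|\hat\xi|^2_{M_1}$. Elsewhere $\varphi=0$ and $|\chi'\psi|\le\pi$. By the averaging rule, (19) is at most
$$T^{-2}\left(\frac1\beta\int_0^1\pi^2\cos^2\pi s\,\mathrm ds+c_0\delta+O(T^{-1})\right),$$
where $c_0$ is independent of $\delta$. Choosing $\delta$ small proves property 1.

Finally, take $g$ from Lemma 2 with tolerance $\eta/3$, and put $U(x)=|x|^{2\kappa}(|x|^2+\kappa g(x))$. Near the unit sphere, $U=|x|^2+\kappa(f+g)+O(\kappa^2)$ in the $C^2$ norm. For small $\kappa$, homogeneity shows that $U$ is comparable to $|x|^{2+2\kappa}$ and that $\mathscr AU\le\kappa(h+2\eta/3)U$. The generator of $\hat\xi$ adds only $O(T^{-1})U$. Itô's formula and $|\zeta|\le c|\hat\xi|$ prove property 3. $\square$

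We now distribute the pulses. Let $\zeta_i=(p_i,q_i,r_i)$ vanish before time $iT/N$. Afterwards it consists of consecutive copies of $(-1)^i\zeta$, driven by the increments of $w_i$. These processes are independent.

For $t\ge T$, the phases of the agents form an equally spaced grid. By property 2, the mean of the population average of any fixed quadratic form in $\zeta_i$ is within $O(T/N)$ of its mean time average over one pulse. Pairing consecutive agents gives $\mathbb Er_{(N)}=O(T/N)$, so
$$\mathbb E|r_{(N)}(t)|^2=O(N^{-1}+T^2N^{-2}).\tag{20}$$

Define $b_1,b_2\ge0$ by
$$b_1=\|G^\top p\|_N,\qquad b_2^2=\frac1N\sum_i\mathcal E(\zeta_i)+|r_{(N)}|^2_{(Q-Q_\Gamma)^{-1}-Q^{-1}}.$$
Splitting $x$ and $r$ into their averages and deviations, the Cauchy–Schwarz inequality gives
$$\big|\langle r,x\rangle_N-\langle B^\top p+D^\top q,u\rangle_N\big|\le b_2\sqrt\ell.\tag{21}$$
By (1) and (18), the pairing $y=\langle p,x\rangle_N$ satisfies
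$$\begin{aligned}\mathrm dy&=\left[\langle G^\top p,v\rangle_N-\langle r,x\rangle_N+\langle B^\top p+D^\top q,u\rangle_N\right]\mathrm dt+\mathrm d\mathcal M,\\ \mathrm d\mathcal M&=\frac1N\sum_i\left[q_i^\top x_i+p_i^\top(Cx_i+Du_i)\right]\mathrm dw_i.\end{aligned}\tag{22}$$

**Lemma 6.** Fix $\Lambda''>\Lambda$. There are $\delta,c_1>0$ and a choice $T=O(\log N)$ such that, for large $N$, we have $\bar b_2^2\le(\theta_*+\Lambda''\epsilon^2)\bar b_1^2$ and, for all $t\ge T$,
$$\mathbb E\left[|b_1^2-\bar b_1^2|+|b_2^2-\bar b_2^2|+(\|p\|_N^2-c_1)^++\frac1N\max_i|\zeta_i|^2\right]\le N^{-\delta}.\tag{23}$$

*Proof.* Take $T=(1-\eta)\log N/(h+\eta)$. For small $\eta$, property 1 gives the first claim. Property 3 gives $\mathbb E|\zeta_i|^{2+2\kappa}\le cN^{\kappa(1-\eta)}$.

The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_iZ_i|^{1+\kappa}\le2\sum_i\mathbb E|Z_i|^{1+\kappa}$ for independent centered variables. Hence each centered population average of a quadratic form in $\zeta_i$ has absolute $(1+\kappa)$-th moment $O(N^{-\kappa\eta})$. Bounding the maximum by a sum gives the same estimate for $N^{-1}\max_i|\zeta_i|^2$. Combine these bounds with the estimate of the means and (20). $\square$

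Since $\bar b_1$ and $\bar b_2$ are bounded away from zero, (23) also gives $\mathbb E|b_j-\bar b_j|\le cN^{-\delta}$ for $j=1,2$.

*Proof of the lower bound in Theorem 1.* Set $v_i=G^\top p_i/b_1$, with $v=0$ when $b_1=0$. This process belongs to $\mathcal V_N$ and does not depend on the control.

Let $u\in\mathcal U_N$. By the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, $\mathcal M$ is a martingale. Thus (21) and (22) yield
$$\mathbb E\int_0^t\langle G^\top p,v\rangle_N\le\left(\mathbb E\int_0^tb_2^2\right)^{1/2}\left(\mathbb E\int_0^t\ell\right)^{1/2}+\mathbb Ey(t).\tag{24}$$
The second moment of $p$ is bounded, so Itô's formula for $\|x\|_N^2$ gives
$$|\mathbb Ey(t)|^2\le c\,\mathbb E\|x(0)\|_N^2+c\,\mathbb E\int_0^t(\ell+\|v\|_N^2).$$
We may assume $\underline J(u,v)<\infty$. Along a sequence of times realizing this lower limit, $\mathbb Ey(t)=O(\sqrt t)$. The integrand on the left of (24) is $b_1$. Dividing by $t$ and using Lemma 6, we obtain
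$$\underline J(u,v)\ge\frac{\bar b_1^2}{\bar b_2^2}-cN^{-\delta}\ge(\theta_*+\Lambda''\epsilon^2)^{-1}-cN^{-\delta}.$$
This bound is uniform in $u$, and $\Lambda''>\Lambda$ is arbitrary. Together with the upper bound, it proves (9). $\square$

**Corollary 1.** If the agents must use the critical Riccati feedback $u_i=-Kx_i$, their worst-case level satisfies (9) with $\beta$ replaced by $\beta+\operatorname{Tr}(XK_1^\top\Upsilon K_1)$. This feedback is therefore suboptimal by an amount of order $1/\log^2N$ whenever $h>0$ and $K_1\ne0$.

*Proof.* The proofs use $\Gamma$ only through the second expression in (2). Apply them to the uncontrolled system with data $A-BK$, $C-DK$, $Q+K^\top RK$ and the same $Q_\Gamma$. It has the same $\theta_*,P,A_*,C_*$, and its matrix $K_1$ is zero. $\square$

**Proposition 2.** If the constraint defining $\mathcal V_N$ is relaxed to $\limsup_{t\to\infty}t^{-1}\mathbb E\int_0^t\|v\|_N^2\le1$, then both levels in (3) lie in $[\gamma_*-c/N,\gamma_*]$ for large $N$.

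*Proof.* The upper bound follows from (10) with $W=0$ and $\tilde u=0$. For the lower bound, take $T=\sqrt N$ and $v_i=G^\top p_i/\bar b_1$. The long-run average of $\mathbb Eb_1^2$ is $\bar b_1^2$. By (20), that of $\mathbb Eb_2^2$ is $\bar b_2^2+O(1/N)$. Now (24) and Lemma 5 give $\underline J\ge\theta_*^{-1}-O(1/N)$. $\square$

## IV. Structure of the worst-case disturbances

For $v\in\mathcal V_N$, define a measure on $\mathbb R$ by
$$\nu_{N,t}(E)=\frac1{Nt}\sum_i\mathbb E\int_0^t|v_i(\tau)|^2\,\mathbf 1\left\{\frac{\log|v_i(\tau)|^2}{\log N}\in E\right\}\mathrm d\tau.$$
It records the power delivered at the amplitudes $|v_i|^2=N^s$, $s\in E$. Its mass is at most one, its support lies in $(-\infty,1]$, and $\nu_{N,t}((-\infty,-s])\le N^{-s}$. In particular, it has weak limit points as $t\to\infty$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $\Lambda>0$. Let $v^N\in\mathcal V_N$ satisfy
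$$\inf_{u\in\mathcal U_N}\underline J(u,v^N)\ge\underline\gamma_N^2-o(1/\log^2N),$$
and let $\nu_N$ be any limit point of the associated measures. Then $\nu_N$ converges weakly to the probability measure $2\sin^2(\pi s)\,\mathrm ds$ on $[0,1]$.

*Proof.* Fix any $\phi\in C_c^\infty(\mathbb R)$ and $\sigma>0$, and use the feedback (15) against $v^N$. Theorem 1 and (16) give
$$\frac1{\theta_*}-\frac{\Lambda+o(1)}{\theta_*^2}\epsilon^2\le\int\frac{\mathrm d\nu_N}{\theta_*+\epsilon^2\mu}=\frac{\nu_N(\mathbb R)}{\theta_*}-\frac{\epsilon^2}{\theta_*^2}\int\mu\,\mathrm d\nu_N+O(\epsilon^4).$$
Hence $\nu_N(\mathbb R)\to1$. The sequence is tight, and each limit $\nu$ is a probability measure on $[0,1]$ with $\int\mu\,\mathrm d\nu\le\Lambda$. Letting $\sigma\to0$ gives
$$-\int(h\phi'+\beta\phi^2)\,\mathrm d\nu\le\pi^2h^2/\beta.$$
Optimizing over real multiples of $\phi$, we find $(\int\phi'\,\mathrm d\nu)^2\le4\pi^2\int\phi^2\,\mathrm d\nu$.

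By Huber's characterization of Fisher information [19, Sec. 4.4], this inequality implies that $\nu$ has an absolutely continuous density $\rho$ on $\mathbb R$ with $\int(\rho')^2/\rho\le4\pi^2$. Thus $\sqrt\rho\in H_0^1(0,1)$ has unit $L^2$ norm and Dirichlet integral at most $\pi^2$. The equality case of Wirtinger's inequality forces $\rho=2\sin^2\pi s$. $\square$

**Remark 2.** The limit is independent of all system matrices. Asymptotically, half of the power is delivered at amplitudes $|v_i|^2\ge\sqrt N$. At most $\sqrt N$ agents can receive such amplitudes at one time.

## V. Robustness analysis under unmodeled interactions

We now let the disturbance be generated by the population itself. An *interaction of size $\varrho$* is a progressively measurable process with
$$\|v(t)\|_N^2\le\varrho^2\ell(t).$$
This includes every coupling $v=\Delta(t)z$ with $\|\Delta(t)\|_2\le\varrho$, where $z$ stacks the signals $Q^{1/2}(x_i-\Gamma x_{(N)})$ and $R^{1/2}u_i$. A control has *gain at most $\bar k$* if $\|u(t)\|_N\le\bar k\|x(t)\|_N$ at all times.

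**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\|x(0)\|_N>0$ almost surely. Fix $\bar k>\|K\|_2$ and $\lambda\in\mathbb R$, and put $\varrho^2=\gamma_*^{-2}+\lambda/\log^2N$. For all large $N$:

1. If $\lambda<\Lambda$, there is a causal state feedback of gain at most $\bar k$ under which $x(t)\to0$ almost surely for every interaction of size $\varrho$. Each agent uses its own state and one broadcast scalar.
2. If $\lambda>\Lambda$, there is a causal rule generating an interaction of size $\varrho$ under which every progressively measurable control of gain at most $\bar k$ gives
$$\liminf_{t\to\infty}t^{-1}\log\|x(t)\|_N>0\qquad\text{almost surely}.$$

In particular, the almost sure stability margin tends to $1/\gamma_*$.

*Proof.* The gain bounds and Itô's formula show that $\log\|x\|_N$ has drift and quadratic variation rate bounded uniformly in $N$. Thus $\|x\|_N$ reaches neither zero nor infinity in finite time.

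*Part 1.* Take $k$ and $V$ from (17) with $\Lambda'=\lambda$, and put $L^2=12\lambda_{\max}(P)/\lambda_{\min}(P)$. We proceed in stages. At the start of stage $j$, broadcast $a_j=\|x\|_N$. Apply $u_i=a_jk(x_i/a_j)$ until $\|x\|_N$ reaches $La_j$ or $a_j/L$. The gain is at most $\|K\|_2+O(\epsilon)$.

By scaling, we may analyze a stage with $a_j=1$. During it, $|v_i|^2\le cL^2N\le N^{1+\delta}$. By (17), the drift of $N^{-1}\sum_iV(x_i)$ is at most
$$-\ell+\varrho^{-2}\|v\|_N^2-\sigma\epsilon^2L^{-2}+cN^{-\delta}\le-\tfrac12\sigma\epsilon^2L^{-2}.$$
Optional stopping shows that the stage ends almost surely. It also bounds the conditional probability of an upward exit by $4\lambda_{\max}(P)/(L^2\lambda_{\min}(P))=1/3$. The strong law for bounded martingale differences gives $a_j\to0$. The stages cannot accumulate in finite time, so $x(t)\to0$.

*Part 2.* Apply Lemma 6 with $\Lambda<\Lambda''<\lambda$, so that $\varrho\bar b_1-\bar b_2\ge c'\epsilon^2$. Divide time into epochs of length $\tau=\epsilon^{-4}$, and restart the processes $\zeta_i$ in each epoch. We describe the epoch $[0,\tau]$. All estimates hold conditionally on the past at its start.

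On $[0,T)$ use $v=0$. At time $T$, replace every $\zeta_i$ by $-\zeta_i$ if necessary, so that $y(T)\ge0$. This does not affect (23). On $[T,\tau]$ use
$$v_i=\varrho\sqrt\ell\,G^\top p_i/b_1,$$
with $v=0$ if $b_1=0$. Put
$$\mathcal I(t)=\int_T^t\|x\|_N,\qquad x^\sharp(t)=\sup_{[T,t]}\|x\|_N,\qquad\widetilde{\mathcal M}_t=\int_T^t\frac{\mathrm d\mathcal M}{x^\sharp}.$$
The quadratic variation rate of $\widetilde{\mathcal M}$ is at most $cN^{-1}\max_i|\zeta_i|^2$. Since $x^\sharp$ is continuous and nondecreasing, integration by parts gives $|\mathcal M_t-\mathcal M_T|\le2x^\sharp(t)\sup|\widetilde{\mathcal M}|$. Hence (21) and (22) imply
$$y(t)\ge c'\epsilon^2\mathcal I(t)-\Xi\,x^\sharp(t),\qquad T\le t\le\tau,\tag{25}$$
where
$$\Xi=c\int_T^\tau\left(|b_1-\bar b_1|+|b_2-\bar b_2|\right)\mathrm dt+2\sup_{[T,\tau]}|\widetilde{\mathcal M}|.$$
By (23) and Doob's inequality, $\mathbb E\Xi\le c\tau N^{-\delta/2}$.

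For some $\delta'>0$, the following three properties hold together with probability at least $1-N^{-\delta'}$:

- $\Xi\le N^{-\delta/4}$;
- $\int_T^\tau\|p\|_N^2\le(c_1+1)\tau$ and $\|p(\tau)\|_N^2\le c_1+1$;
- $\log\|x\|_N$ oscillates by at most one on each subinterval of length $\epsilon$.

The first two follow from Markov's inequality and (23). For the third, apply the exponential martingale inequality on $O(\tau/\epsilon)$ overlapping intervals of length $2\epsilon$. Each has failure probability at most $2e^{-c'/\epsilon}=2N^{-c'}$.

On this event, $x^\sharp(t)\le c\mathcal I(t)/\epsilon$ for $t\ge T+1$. Thus (25) gives
$$\|p(t)\|_N\,\mathcal I'(t)\ge y(t)\ge c'\epsilon^2\mathcal I(t),\qquad T+1\le t\le\tau.$$
Jensen's inequality gives $\int_{T+1}^\tau\|p\|_N^{-1}\ge c'\tau$. Integrate the differential inequality, use it once more at $t=\tau$, and note that $\mathcal I(T+1)\ge c'\epsilon\|x(T)\|_N$. The result is
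$$\|x(\tau)\|_N\ge c'\epsilon^3\exp(c'\epsilon^{-2})\,\|x(T)\|_N.$$

The mean increment of $\log\|x\|_N$ over $[0,T]$ is at least $-cT=-O(1/\epsilon)$. By the Cauchy–Schwarz inequality, the exceptional event contributes at least $-c\tau N^{-\delta'/2}$ to the mean increment over $[T,\tau]$. For large $N$, the conditional mean increment over each epoch is therefore at least one.

The oscillation of $\log\|x\|_N$ over an epoch has conditional second moment at most $c\tau^2$. The martingale strong law gives linear growth of $\log\|x\|_N$ at the ends of the epochs. The Borel–Cantelli lemma extends it to all times. $\square$

## VI. An explicit example

Take scalar agents with $G=Q=R=1$, $D=0$, $0\le\Gamma<1$, and $\lambda_0:=-A-C^2/2>0$. Eq. (4) becomes
$$(\theta-B^2)P^2-2\lambda_0P+1=0.$$
At $\theta_*=B^2+\lambda_0^2$ it has the double root $P=1/\lambda_0$, and $A_*=-C^2/2$. Hence Assumption 2 holds. With $X=Y=1$, we get $\alpha=\lambda_0^{-2}$, $\beta=\lambda_0^2$ and $m_t=\exp(2Cw_t-2C^2t)$, so $h=2C^2$. Theorem 1 reads
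$$\gamma_N^{-2}=B^2+\lambda_0^2+\frac{4\pi^2C^4+o(1)}{\log^2N}.$$
By Corollary 1, the Riccati feedback obtains only the fraction $\lambda_0^2/(B^2+\lambda_0^2)$ of this correction.

For $A=-1$ and $B=C=1$, that fraction is $1/5$. The term $\Lambda/\log^2N$ is about 17% of $\theta_*$ at $N=10^6$ and about 4% at $N=10^{12}$. These figures describe the leading term only, since Theorem 1 does not bound the remainder at a given $N$.

For $B=\Gamma=0$, a single agent has almost sure stability margin $-A+C^2/2$, by Itô's formula for $\log|x|$. By Theorem 3, the margin of a population tends to the smaller value $-A-C^2/2$. The same noise that enlarges the margin of one agent reduces that of a large population.

## VII. Conclusion

Under Assumptions 1 and 2, the solvability threshold of the indefinite SARE determines both the limiting attenuation level under a hard power budget and the limiting almost sure stability margin for controllers of bounded gain. Generically, both limits are approached at the rate $1/\log^2N$, with the same explicit constant. The optimal correction to the Riccati feedback is a gain scheduled on the logarithm of each agent's energy. We have not treated Riccati solutions that diverge at the threshold, or cost couplings outside Assumption 1. These cases and the next term in (9) remain open.

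## Appendix A. Proof of Lemma 2

For $\Sigma\ge0$ with $\operatorname{Tr}\Sigma=1$, put
$$m_t^\Sigma=\operatorname{Tr}(\Phi_t\Sigma\Phi_t^\top),\qquad\Sigma_t=\Phi_t\Sigma\Phi_t^\top/m_t^\Sigma,\qquad H_t(\Sigma)=\mathbb E[m_t^\Sigma\log m_t^\Sigma].$$
Since $\mathrm dm_t^\Sigma=2m_t^\Sigma\operatorname{Tr}(C_*\Sigma_t)\,\mathrm dw$, we have $0\le\partial_tH_t\le2\|C_*\|_2^2$. The Markov property gives
$$H_{t+s}(\Sigma)=H_t(\Sigma)+\mathbb E[m_t^\Sigma H_s(\Sigma_t)].\tag{26}$$
The function $H_s$ is convex, and $\mathbb E[m_t^\Sigma\Sigma_t]=e^{t\mathscr L^*}\Sigma$. By Jensen's inequality, $H_t(X)$ is superadditive. Hence $h$ exists and equals $\sup_tH_t(X)/t$.

We next show uniform convergence in $\Sigma$. Put $\Psi_s=\mathbb E[\Phi_s^\top\Phi_s\log\|\Phi_s\|_F^2]$. Since $m_s^\Sigma\le\|\Phi_s\|_F^2$ and $\mathbb E\|\Phi_s\|_F^2=n$, Jensen's inequality gives
$$0\le\operatorname{Tr}(\Psi_s\Sigma)-H_s(\Sigma)=\mathbb E\left[m_s^\Sigma\log\frac{\|\Phi_s\|_F^2}{m_s^\Sigma}\right]\le\log n.$$
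Insert this into (26) and average over $t\in[0,\tau]$, with $s$ fixed. The average of $H_{t+s}-H_t$ is $sH_\tau/\tau+O(1/\tau)$. By (6), the average of $\operatorname{Tr}(\Psi_se^{t\mathscr L^*}\Sigma)$ is $\operatorname{Tr}(\Psi_sX)+O(1/\tau)$. Both errors are uniform in $\Sigma$. Therefore
$$\limsup_{\tau\to\infty}\sup_\Sigma\left|\frac{H_\tau(\Sigma)}\tau-\frac{H_s(X)}s\right|\le\frac{\log n}s.$$
Taking $\Sigma=X$ completes the stated bounds on $h$. Letting $s\to\infty$ shows that $H_\tau/\tau\to h$ uniformly.

Define
$$g(x)=\frac1\tau\int_0^\tau\mathbb Ef(\Phi_tx)\,\mathrm dt-f(x)=\frac{|x|^2}\tau\int_0^\tau H_t\!\left(\frac{xx^\top}{|x|^2}\right)\mathrm dt.$$
This function is homogeneous of degree two. It is $C^2$ away from zero because $\Phi_t$ and $\Phi_t^{-1}$ have moments of all orders. The backward Kolmogorov equation gives $\mathscr A(f+g)(x)=|x|^2H_\tau(xx^\top/|x|^2)/\tau$. A large $\tau$ yields the required estimate.

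If $C_*$ is skew-symmetric, then $m_t=1$ and $h=0$. Conversely, suppose that $h=0$. Then $H_t(X)=0$, so $m_t=1$ almost surely for all $t$. Let $\mathcal W$ be the space of $Z\in\mathbb S^n$ for which $\operatorname{Tr}(Z\Phi_tX\Phi_t^\top)$ vanishes identically, and put $\mathscr D(Z)=C_*^\top Z+ZC_*$. By Itô's formula, $\mathscr L$ and $\mathscr D$ map $\mathbb RI+\mathcal W$ into $\mathcal W$. So does the operator
$$(\mathscr L-\tfrac12\mathscr D^2)(Z)=A_0^\top Z+ZA_0,\qquad A_0=A_*-\tfrac12C_*^2.$$
Exponentiating, we get $\operatorname{Tr}(e^{tA_0}Xe^{tA_0^\top})=1$ for all real $t$. Since $X>0$, the group $e^{tA_0}$ is bounded, and so $\operatorname{Tr}A_0=0$. But $\mathscr L(I)=0$ gives $\operatorname{Tr}A_0=-\frac14\|C_*+C_*^\top\|_F^2$. $\square$

## Appendix B. Proof of Lemma 3

Eq. (4) can be written as $A^\top P+C^\top PC_*+PA_*+Q=0$, which gives (12).

For arbitrary $S\in\mathbb S^n$ and $\theta$, define
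$$\mathcal Q_{S,\theta}(p,q,r)=\mathcal E(p,q,r)-\theta|G^\top p|^2-2p^\top S(A^\top p+C^\top q+r)+|q|_S^2.$$
We claim that, for $S>0$,
$$\min_{q,r}\mathcal Q_{S,\theta}(p,q,r)=-p^\top S\,\mathscr R_\theta(S^{-1})\,Sp.\tag{27}$$
Put $\xi=Sp$. The minimum over $r$ is attained at $r=Q\xi$. Write
$$|B^\top p+D^\top q|^2_{R^{-1}}=\max_u\left[-2u^\top(B^\top p+D^\top q)-|u|_R^2\right].$$
The resulting quadratic function is strictly convex in $q$ and strictly concave in $u$, so the two optimizations commute. Minimizing gives $q=S^{-1}(C\xi+Du)$, and maximizing over $u$ gives (27).

Now take $S=P^{-1}$ and $\theta=\theta_*$. The minimum is zero and is attained at $(q,r)=(PC_*\xi,Q\xi)$. Expanding about this point gives $\mathcal Q_{S,\theta_*}=\mathcal C(a,\hat a)$, which is (13).

The form $\mathcal C$ is positive definite. Hence
$$|\xi|^2_{M_1}:=\max_{a,\hat a}\left[2\xi^\top a+2\xi^\top C_*^\top\hat a-\mathcal C(a,\hat a)\right]$$
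defines a matrix $M_1>0$. The maximizer has the form $(A_1\xi,C_1\xi)$ and satisfies the first two equalities in (14).

To identify $\operatorname{Tr}(XM_1)$, put $S_\tau=S-\tau S^2$ for small $\tau$. For fixed $p$, Eq. (11) is a bijection between $(a,\hat a)$ and $(q,r)$. Using $\mathscr L(I)=0$, we find
$$\mathcal Q_{S_\tau,\theta_*}=\mathcal C(a,\hat a)-\tau\left[2\xi^\top a+2\xi^\top C_*^\top\hat a+|\hat a|^2\right].$$
Its minimum is $-\tau^2|\xi|^2_{M_1}+O(\tau^3|\xi|^2)$.

On the other hand, (10) with $W=|x|_Z^2$ gives, for small $Z$,
$$\mathscr R_{\theta_*}(P+Z)=\mathscr L(Z)+\theta_*ZGG^\top Z-(ZB+C_*^\top ZD)(\Upsilon+D^\top ZD)^{-1}(B^\top Z+D^\top ZC_*).$$
Since $S_\tau^{-1}=P+\tau I+\tau^2S+O(\tau^3)$, it follows that $\mathscr R_{\theta_*}(S_\tau^{-1})=\tau^2(\mathscr L(S)+\mathcal B)+O(\tau^3)$. Comparison in (27) gives $M_1=\mathscr L(S)+\mathcal B$. Thus $\operatorname{Tr}(XM_1)=\beta$. $\square$

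## Appendix C. Proof of Proposition 1

Every solution $P\ge0$ of (4) is positive definite, because $Px=0$ implies $x^\top\mathscr R_\theta(P)x\ge|x|_Q^2$. At $\theta=0$, stabilizability and $Q,R>0$ guarantee a stabilizing solution $P\ge0$ [11], [20]. The derivative of $\mathscr R_\theta$ at a stabilizing solution is the invertible operator $\mathscr L$. By the implicit function theorem, the admissible values of $\theta$ form an open subset of $[0,\infty)$. In particular, $\theta_*>0$.

By (27), each solution gives $\mathcal Q_{S,\theta}\ge0$ with $S=P^{-1}$. Choosing $q=0$ and $r=QSp$ yields
$$|Sp|_Q^2+2(Sp)^\top A^\top p+\theta|G^\top p|^2\le|B^\top p|^2_{R^{-1}}.$$
This bounds both $S$ and $\theta$. Thus $\theta_*<\infty$, and every sequence of solutions with $\theta\to\theta_*$ has a subsequence whose inverses converge to some $S\ge0$ with $\mathcal Q_{S,\theta_*}\ge0$.

*Part 1.* If the solutions are bounded, then $S>0$ and $P=S^{-1}$ solves (4) at $\theta_*$. The spectral abscissa of its operator $\mathscr L$ is nonpositive by continuity. It is not negative, by openness.

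Call a pair $(A_*,C_*)$ *exceptional* if it is reducible or $\operatorname{Tr}C_*=0$. Preserving a given subspace of dimension $0<j<n$ imposes $2j(n-j)$ linear conditions, and such subspaces have $j(n-j)$ parameters. The exceptional pairs therefore form a semialgebraic set of dimension at most $2n^2-1$. This set is invariant under $A_*\mapsto A_*+tI$, which shifts the spectrum of $\mathscr L$ by $2t$. Its subset where $\det\mathscr L=0$ has dimension at most $2n^2-2$.

The data are polynomial functions of $(A_*,C_*,P,\theta_*)$, through
$$\begin{gathered}K=R^{-1}(B^\top P+D^\top PC_*),\qquad C=C_*+DK,\\ A=A_*+BK-\theta_*GG^\top P,\qquad Q=-(A^\top P+C^\top PC_*+PA_*).\end{gathered}$$
So the triples $(A,C,Q)$ with an exceptional critical pair lie in a semialgebraic set of dimension at most $2n^2-1+n(n+1)/2$. This is a null set.

*Part 2.* Suppose that $\mathcal N=\ker S$ has dimension $j\ge1$. Take $p,q\in\mathcal N$ with $B^\top p+D^\top q=0$. Then $\mathcal Q_{S,\theta_*}(p,q,0)=-\theta_*|G^\top p|^2$. Since the form is nonnegative, both its value and its gradient vanish at this point. Therefore
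$$G^\top p=0,\qquad A^\top p+C^\top q\in\mathcal N.\tag{28}$$

First let $m_1=1$, $D\ne0$ and $D^\top\mathcal N=\{0\}$. Taking $p=0$ in (28) shows that the pair $(C,D)$ is uncontrollable. This occurs only on a null set of matrices $C$.

In the remaining cases, either $m_1=1$ and $D^\top\mathcal N\ne\{0\}$, or $B=D=0$. Every $p\in\mathcal N$ then has an admissible partner $q$, so $\mathcal N\subset\ker G^\top$. The admissible pairs form a space of dimension at least $2j-1\ge j$. For fixed $\mathcal N$, Eq. (28) thus imposes at least $j(n-j)$ independent linear conditions on $(A,C)$. Since $G\ne0$, the subspaces $\mathcal N\subset\ker G^\top$ have at most $j(n-1-j)$ parameters. The corresponding pairs $(A,C)$ form a null set.

Outside these null sets every limit $S$ is invertible, so the solutions stay bounded. $\square$
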